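# Sinkhorn priorities have a closed form only up to four alternatives

Claude

*Autonomous unpublished manuscript*

**Abstract.** Brunelli and Lorenzini used Sinkhorn scaling to derive priorities and an entropy-based inconsistency index from a pairwise comparison matrix. They found that, for three and four alternatives, these priorities are the geometric means of the rows. We ask whether this is the beginning of a general formula, and show that it is not. For every $n\ge5$ the scaling has algebraic degree exactly $\binom{2n-2}{n-1}-\binom n2$, and its Galois group is the full symmetric group. Hence neither the priorities nor the index can be expressed through radicals, logarithms, exponentials, integrals and equations of lower degree. For five alternatives, an equation of degree 60 is unavoidable. We also show that the coincidence for four alternatives characterizes Shannon entropy among the regularizers that keep transport plans positive.

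## 1. Introduction

A decision-maker who compares alternatives two at a time produces a matrix of ratios, from which an analyst must extract priorities and a measure of inconsistency. The available methods differ in how explicit they are. The geometric mean method (Crawford and Williams, 1985) is a formula. The eigenvector method (Saaty, 1977) requires one root of a polynomial whose degree is the number $n$ of alternatives. The least squares method leads to polynomial systems, which Bozóki and Lewis (2005) solved by resultants for $n\le4$.

Brunelli and Lorenzini (2026) added a method based on entropy-regularized optimal transport. They scale the matrix to a doubly stochastic one, read the priorities from the scaling factors, and measure inconsistency by the entropy of the result. Although the method is computed by an iteration, they proved that it returns the geometric mean vector for $n=3$ and $n=4$.

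The case $n=4$ is surprising, because explicit Sinkhorn limits are rare. Formulas are known for $2\times2$ matrices and for symmetric $3\times3$ matrices (Nathanson, 2019; Ekhad and Zeilberger, 2019). For an arbitrary positive matrix, Rowland and Wu (2024) conjectured an equation of degree $\binom{2n-2}{n-1}$, which is 20 when $n=4$. Fang (2025) proved this degree bound, and Colbrook and Stepaniants (2026) proved the equation itself. Vanishing minors lower the degree, and for generic marginals the number of complex solutions is a matroid invariant (Clarke et al., 2023).

A pairwise comparison matrix has $\binom n2$ vanishing minors, so these works point to $\binom{2n-2}{n-1}-\binom n2$ as an upper bound. They do not say whether reciprocity and unit marginals simplify the problem further. For $n=4$ they do: the bound is 14, yet three square roots suffice.

In this paper we ask whether such a simplification occurs for any larger $n$. Our main result is that it never does: for all $n\ge5$ the bound is attained and the Galois group is as large as possible. A statement about generic positive matrices cannot give this, as the case $n=4$ shows. The proof instead studies the complex solutions near a consistent matrix, where reciprocity becomes skew-symmetry.

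Section 2 recalls the Sinkhorn method and treats small orders, and Section 3 collects the notions needed from Galois theory. Section 4 states the results and explains the threshold. Section 5 concludes. The proofs are in the Appendix.

## 2. Pairwise comparisons

Let $\mathcal A$ be the set of *pairwise comparison matrices* of order $n$, that is, positive matrices $A=(a_{ij})$ with $a_{ii}=1$ and $a_{ij}a_{ji}=1$. Let $\mathcal A_{\mathbb C}$ be the set of complex matrices satisfying the same equations. We write $\mathbb F=\mathbb C(a_{ij}:i<j)$ for the field of rational functions of the judgments. The word *generic* means outside a proper algebraic subset.

### 2.1. Priority vector and inconsistency

For $A\in\mathcal A$ there are positive vectors $x,y$, each unique up to a scalar, such that

$$x_i(Ay)_i=\lambda=y_i(A^\top x)_i\qquad(i=1,\dots,n)\tag{1}$$

for some $\lambda>0$ (Sinkhorn, 1964). The doubly stochastic matrix $S$ with entries $s_{ij}=x_ia_{ij}y_j/\lambda$ is the *core* of $A$, and it is a real-analytic function of $A$. Brunelli and Lorenzini (2026) define the priority vector and the inconsistency index by

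$$w_i=\sqrt{y_i/x_i},\qquad I_H(A)=1+\frac{\sum_{i,j}s_{ij}\log s_{ij}}{n\log n}.$$

For $n\le4$ they show that $w$ is proportional to the geometric mean vector $g$, where $g_i=(\prod_ja_{ij})^{1/n}$.

### 2.2. Three and four alternatives

The following description can be extracted from their proofs.

**Proposition 1.** *The field $\mathbb F(S)$ generated by the core has degree 3 over $\mathbb F$ if $n=3$, and degree 8 if $n=4$. In the latter case,*

$$s_{ij}=\prod_{k\ne i,j}\frac1{1+\sqrt{a_{ik}a_{kj}a_{ji}}}\qquad(i\ne j).\tag{2}$$

**Example 1.** Let $a_{12}=a_{13}=2$, $a_{14}=3$, $a_{23}=4$, $a_{24}=1/7$ and $a_{34}=1/3$. Then

$$s_{12}=\frac1{(1+\sqrt{1/4})(1+\sqrt{21/2})}\approx0.1572,$$

which is the value that Brunelli and Lorenzini (2026, Example 2) obtain by iteration.

## 3. Galois theory

A *complex scaling* of $A\in\mathcal A_{\mathbb C}$ is a solution $([x],[y])\in\mathbb P^{n-1}\times\mathbb P^{n-1}$ of (1) with $\lambda\ne0$. When $A$ travels along a loop of generic matrices, its complex scalings are permuted. These permutations form the *monodromy group* $G_n$. We use two classical results.

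**Theorem 1** (see Harris, 1979). *The monodromy group of a dominant, generically finite map of irreducible complex varieties equals the Galois group of the normal closure of the corresponding extension of function fields.*

**Theorem 2** (Hilbert; see Serre, 1992, Ch. 3). *A separable polynomial over $\mathbb Q(a_1,\dots,a_m)$ keeps its Galois group under a set of rational specializations that is dense in $\mathbb R^m$.*

To make an impossibility result convincing, we adopt a generous notion of formula. It is essentially that of $k$-quadratures (Khovanskii, 2014).

**Definition 1.** A function has a *closed form of order $k$* if its germ at some point lies in the last field of a tower $\mathbb F=\mathbb F_0\subset\dots\subset\mathbb F_r$ of fields of meromorphic germs, where $\mathbb F_{j+1}=\mathbb F_j(\theta)$ and one of the following holds:

1. all partial derivatives of $\theta$ lie in $\mathbb F_j$;
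2. all partial derivatives of $\log\theta$ lie in $\mathbb F_j$;
3. $\theta$ is algebraic of degree at most $k$ over $\mathbb F_j$.

The first two kinds of step provide integrals, logarithms, exponentials and radicals. Thus the geometric mean vector has a closed form of order 1. Eigenvalues, eigenvectors and singular vectors of $A$ have closed forms of order $n$.

## 4. Beyond four alternatives

From now on, let

$$N=\binom{2n-2}{n-1}-\binom n2 .$$

The main result is the following.

**Proposition 2.** *Let $n\ge5$. A generic $A\in\mathcal A_{\mathbb C}$ has exactly $N$ complex scalings, and $G_n$ is the full symmetric group $\mathfrak S_N$. In particular, $\mathbb F(S)$ has degree $N$ over $\mathbb F$.*

Table 1 gives the degrees for the orders used in practice.

| $n$ | 3 | 4 | 5 | 6 | 7 | 8 | 9 |
|---|---|---|---|---|---|---|---|
| Bound for positive matrices | 6 | 20 | 70 | 252 | 924 | 3432 | 12870 |
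| Exact degree on $\mathcal A$ | 3 | 8 | 60 | 237 | 903 | 3404 | 12834 |

*Table 1. Algebraic degree of the core.*

### 4.1. Priority vectors and inconsistency

A complicated core could still have simple priorities or a simple entropy. The next result excludes this.

**Proposition 3.** *Let $n\ge5$.*

1. *Every entry $s_{ij}$, and every ratio $(w_i/w_j)^2$ with $i\neq j$, has degree exactly $N$ over $\mathbb F$.*
2. *None of the functions $s_{ij}$, $w_i/w_j$ $(i\ne j)$ and $I_H$ has a closed form of order less than $N$.*
3. *The rational matrices for which the number $(w_1/w_2)^2$ has degree $N$ and Galois group $\mathfrak S_N$ over $\mathbb Q$ are dense in $\mathcal A$.*

Part 2 is sharp, since order $N$ suffices. For $n=5$, it shows that no formula built from geometric means and eigenvalue problems of size up to 59 reproduces the Sinkhorn priorities. Part 3 shows that radicals also fail for individual matrices.

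### 4.2. Other regularizers

One may hope to extend the coincidence with the geometric mean by changing the entropy. Call $\varphi\in C^4(0,\infty)$ a *regularizer* if $\varphi''>0$ and $\varphi'(0+)=-\infty$. The last condition keeps optimal plans positive.

For $\sigma>0$, minimize $\sum_{i,j}(\varphi(s_{ij})-s_{ij}\log a_{ij})$ over positive matrices whose row and column sums equal $\sigma$. The minimizer satisfies $\varphi'(s_{ij})=\log a_{ij}+\alpha_i+\beta_j$, and we set $w_i^\varphi=e^{(\beta_i-\alpha_i)/2}$. The choice $\varphi(s)=s\log s$ gives the Sinkhorn vector.

**Proposition 4.** *For $n=4$, we have $w^\varphi\propto g$ for all $A\in\mathcal A$ and all $\sigma>0$ if and only if $\varphi$ is a positive multiple of $s\log s$ plus an affine function. For $n\ge5$, no regularizer has this property.*

### 4.3. Interpretation of the threshold

At a matrix of rank one, system (1) has a single solution with $\lambda\ne0$ and a large family of solutions with $\lambda=0$ (Sturmfels et al., 2022). When a generic $A$ approaches consistency, all scalings except the positive one approach this family. For $n\ge5$, most of them are governed in the limit by the variety

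$$V_n=\Big\{r\in(\mathbb C^*)^n:\ \sum_ir_i=\sum_i\frac1{r_i}=0\Big\}.\tag{3}$$

Projectively, $V_3$ consists of two points and $V_4$ of three lines. From $n=5$ on, $V_n$ is irreducible. For $n=5$ it is an open part of the Hessian of the Clebsch cubic, and for $n=6$ of the quintic of Barth and Nieto (1994). This irreducibility is what ties the complex scalings together.

The order $n=4$ is exceptional for a second reason. Each pair of alternatives gives a spurious solution of (1) with $\lambda=0$, whose local equation has linear coefficient $n-4$ (Lemma 2). Only for $n=4$ do these solutions become multiple and absorb further scalings.

## 5. Discussion and conclusions

The formula for four alternatives depends both on the number four and on Shannon entropy. From five alternatives on, reciprocity removes one solution for each pair and brings no further algebraic simplification.

This is not an objection to the Sinkhorn method, whose iteration is fast. It gives a precise sense to the view of Brunelli and Lorenzini (2026) that the method is not a reformulation of earlier ones, even though its output is numerically close to the geometric mean.

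Our results concern complete matrices, and special matrices can still have simple cores. It would be interesting to determine the comparison graphs for which incomplete matrices have Sinkhorn priorities in closed form.

## Appendix A. Proofs

**Proof of Proposition 1.** We use the cores computed by Brunelli and Lorenzini (2026, Appendix). For $n=3$ the entries are $t^e/(1+t+t^{-1})$, with $e\in\{0,\pm1\}$ and $t^3=a_{12}a_{23}a_{31}$. Hence $\mathbb F(S)=\mathbb F(t)$.

For $n=4$ their parametrization gives

$$s_{12}=\frac{\xi_3/\xi_4}{(\xi_3+\xi_3^{-1})(\xi_4+\xi_4^{-1})},\qquad \xi_4^4=a_{13}a_{32}a_{21},\quad \xi_3^{-4}=a_{14}a_{42}a_{21}.$$

This is (2), and the other entries follow by relabeling. Suitably oriented, the four triad products multiply to 1, and any three are algebraically independent. Their square roots therefore generate a field of degree 8. By (2), the eight choices of signs give different cores, so this field is $\mathbb F(S)$. ∎

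### Preparations for Proposition 2

Let $n\ge5$. Following the strategy of Harris (1979), we show that $G_n$ is doubly transitive and contains a transposition. A solution is *simple* if it is isolated and has multiplicity one. We write $M_J$ for a principal submatrix and $\triangle$ for symmetric difference.

For a matrix $M$ and signs $m\in\{\pm1\}^n$, consider on $\mathbb P^{n-1}\times\mathbb P^{n-1}$ the system

$$x_i(My)_i=m_i\lambda=y_i(M^\top x)_i\qquad(i=1,\dots,n).\tag{4}$$

Any one of the $2n$ equations follows from the others, because the two groups have the same sum. Eliminating $\lambda$ leaves $2n-2$ bilinear equations. By Bézout's theorem, a finite solution set has $\binom{2n-2}{n-1}$ points, counted with multiplicity.

Two operations preserve the solutions. First, replacing $M$ by $DMD$, with $D$ diagonal and invertible, only rescales the unknowns. Second, if $M_T$ is invertible we may *pivot* on $T$: for $i\in T$, exchange $y_i$ with $(My)_i$ and $x_i$ with $-(M^\top x)_i$. This gives system (4) for the principal pivot transform $M'$ of $M$, with $m_i$ negated on $T$. Pivoting preserves the value $y^\top My$, and hence skew-symmetry. Pivots compose by symmetric difference, and Tucker's formula $\det M'_J=\det M_{J\triangle T}/\det M_T$ holds (Tsatsomeros, 2000).

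Write $A=(e^{\varepsilon c_{ij}})$ with $C$ complex and skew-symmetric. For $|T|$ odd, *chart $T$* is system (4) for the matrix $M$ obtained by pivoting $A/\varepsilon$ on $T$, so that $m_i=-1$ exactly on $T$. In chart $\{n\}$,

$$M=\begin{pmatrix}\big((a_{ij}-a_{in}a_{nj})/\varepsilon\big)_{i,j<n}&(a_{in})_{i<n}\\ (-a_{nj})_{j<n}&\varepsilon\end{pmatrix}.$$

This matrix is holomorphic at $\varepsilon=0$. Its value there is the skew matrix $\Omega$ with $\omega_{ij}=c_{ij}+c_{jn}+c_{ni}$ and $\omega_{in}=1$ for $i,j<n$. We record four consequences.

**(F1)** Let $\pi_T(C)$ be the Pfaffian of $\Omega_{T\triangle\{n\}}$. Up to sign, it is the Pfaffian of $C_T$ bordered by a column of ones. It equals $\pm1$ if $|T|=1$. Otherwise it is a generic Pfaffian in triad sums, so it is irreducible and involves exactly the $c_{ij}$ with $i,j\in T$.

**(F2)** Chart $T$ is holomorphic near $(0,C)$ whenever $\pi_T(C)\ne0$. Its matrix at $\varepsilon=0$, again denoted by $\Omega$, is skew, with $\operatorname{Pf}\Omega_J=\pm\pi_{J\triangle T}/\pi_T$ for $|J|$ even.

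**(F3)** In chart $\{n\}$, the matrices $D\Omega D$ run through all skew matrices with $\omega_{in}\neq0$ for all $i<n$, and $(C,D)\mapsto D\Omega D$ is a trivial fibration with connected smooth fibers. So for generic $C$ we may treat $\Omega$ as a generic skew matrix. Pivoting is a birational involution on skew matrices. Hence, for $C$ generic on $\{\pi_K=0\}$, we may treat $\Omega$ in chart $K\triangle\{1,2\}$ as generic subject to $\omega_{12}=0$.

**(F4)** As $\varepsilon\to0$, the graph $u=Ay/\varepsilon$ tends to

$$L=\{(y,u):\ \mathbf 1^\top y=0,\ u=Cy+\eta\mathbf 1\text{ for some }\eta\},$$

where $\eta$ is the limit of $\mathbf 1^\top y/\varepsilon$. The form $y^\top u/\varepsilon$ tends to

$$q=\eta^2+\tfrac12\sum_{i,j}c_{ij}^2y_iy_j.$$

So in every chart the symmetric part of $M$ is $\varepsilon Q$, where $Q$ is holomorphic and represents $q$ at $\varepsilon=0$. Let $L_J\subset L$ be defined by $u_i=0$ for $i\in J$ and $y_i=0$ for $i\notin J$. In chart $T$, it is the kernel of $\Omega_{J\triangle T}$.

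If $|I|$ is even and $L_I$ is a line, we obtain a solution $P_I$ with $\varepsilon=\lambda=0$ by taking both $x$ and $y$ in this kernel. It does not depend on the chart.

**Lemma 1.** *Consider (4) with $M=\Omega$ skew-symmetric.*

*(a) The triples $(\Omega,[x],[y])$ that solve it with $\lambda\ne0$ form a reduced irreducible variety of dimension $\binom n2$.*

*(b) For generic $\Omega$, each solution with $\lambda=0$ has $[x]=[y]$ equal to the one-dimensional kernel of a principal submatrix of odd order. For $\Omega$ generic subject to $\omega_{12}=0$, the only further such solutions have $x,y$ supported on $\{1,2\}$.*

*(c) For $\Omega$ generic subject to $\omega_{12}=0$, all solutions with $\lambda\ne0$ are simple, provided that $m_1+m_2\ne\sum_{l\ge3}m_l$.*

**Proof.** (a) Normalize $\lambda=1$. The equations become $(\Omega y)_i=m_i/x_i$ and $(\Omega x)_i=-m_i/y_i$, and they force $x,y$ to be linearly independent. For such $x,y$, the map $\Omega\mapsto(\Omega y,\Omega x)$ has a kernel of dimension $\binom{n-2}2$. Its image consists of the pairs $(u,v)$ with $y^\top u=x^\top v=x^\top u+y^\top v=0$.

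The last condition holds automatically here. The first two say that $r=(m_iy_i/x_i)_i$ lies in $V_n$. So the solutions form an affine bundle over an open set of pairs $(x,r)\in(\mathbb C^*)^n\times V_n$. After dividing out one scalar, the dimension is $n+(n-2)+\binom{n-2}2-1=\binom n2$.

It remains to consider $V_n$. Put $a=\sum_{i\le n-2}r_i$ and $b=\sum_{i\le n-2}1/r_i$. Eliminating $r_n$ identifies $V_n$ with an open subset of the hypersurface

$$b\,r_{n-1}^2+ab\,r_{n-1}+a=0.$$

The Laurent polynomial $a$ is prime. It does not divide $b$, as the point $(1,\dots,1,3-n)$ shows for $n\ge5$. By Eisenstein's criterion, the equation is irreducible.

(b) Let $I,J$ be the supports of $x,y$. The $I\times J$ submatrix of $\Omega$ is annihilated by $x$ on the left and by $y$ on the right.

Suppose $i\in I\setminus J$. Then row $i$ of this submatrix is a combination of the other rows, while its nonzero entries are independent variables that do not occur in those rows. The row space therefore contains $e_j$ whenever $j\in J$ and $\omega_{ij}\ne0$, which contradicts $y_j\ne0$. The only remaining possibility is $\omega_{12}=0$, $J=\{j\}$ and $\{i,j\}=\{1,2\}$, and then $I\subseteq\{1,2\}$. The case $J\not\subseteq I$ is symmetric.

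If $I=J$, then $\Omega_I$ is singular. All principal Pfaffians are nonzero, except possibly $\omega_{12}$. So either $I=\{1,2\}$, or $|I|$ is odd and the kernel is a line.

(c) Suppose that a solution with $\lambda=1$ has $y_l=tx_l$ for all $l\ge3$. Then $y-tx$ is supported on $\{1,2\}$. For $i=1,2$ we get

$$0=(\Omega(y-tx))_i=m_i(1/x_i+t/y_i),$$

so $y_i=-tx_i$. This contradicts $\sum_i m_iy_i/x_i=0$.

Hence $e_1,e_2,x,y$ are independent, and $\omega_{12}$ is nonconstant on the corresponding fiber of the bundle in (a). The solutions with $\omega_{12}=0$ thus form an affine subbundle over an open subset of the base. It is reduced and has the same dimension as the hyperplane $\omega_{12}=0$. Generic smoothness gives the claim. ∎

**Lemma 2.** *Let $|I|$ be even and $\pi_{I\triangle\{j\}}(C)\ne0$ for all $j$. Near $(0,C,P_I)$, the system in chart $I\triangle\{1\}$ reduces to one holomorphic equation in $\lambda$ and the parameters,*

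$$\varepsilon Q_{11}+(n-2|I|)\lambda+O(\lambda^2)=0.\tag{5}$$

*If $|I|=2$, then $Q_{11}$ vanishes identically.*

**Proof.** In this chart $P_I=(e_1,e_1)$, and $\omega_{1j}\ne0$ for $j\ge2$ by (F2). Set $x_1=y_1=1$. By the implicit function theorem, the equations with $j\ge2$ determine $x_j$ and $y_j$, with $M_{1j}y_j=m_j\lambda+O(\lambda^2)$. The remaining equation $(My)_1=m_1\lambda$ is (5), since $\sum_{j\ge2}m_j-m_1=n-2|I|$. By Tucker's formula, $M_{11}$ is a multiple of $\det A_I$, which is zero when $|I|=2$. ∎

Now let $|K|\ge5$ be odd. For $C$ generic on $\{\pi_K=0\}$, the space $L_K$ is a plane. It carries the linear forms $\ell_i=y_i$ for $i\in K$ and $\ell_i=u_i$ for $i\notin K$. Let $z_i\in\mathbb P(L_K)$ be the zero of $\ell_i$. Thus $z_i$ is the line $L_{K\triangle\{i\}}$.

**Lemma 3.** *As $C$ varies on $\{\pi_K=0\}$ together with a basis of $L_K$, the data $(z_1,\dots,z_n,[q|_{L_K}])$ are dense in $(\mathbb P^1)^n\times\mathbb P^2$.*

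**Proof.** Write $|K|=2e+3$. Choose distinct nonzero numbers $z_i$ for $i\in K$, and let $p(s)=\prod_{i\in K}(s-z_i)$. For $\theta\ne0$ and $i,j\in K$, put

$$c_{ij}=\sum_{k=1}^e\theta^k\Big(\frac{z_i^k}{z_j^k}-\frac{z_j^k}{z_i^k}\Big).$$

Let $\sigma_k=\sum_{i\in K}y_iz_i^k$. The vectors $(z_i^k)_{i\in K}$ with $|k|\le e$ are independent, so $L_K$ is the plane given by $\eta=0$ and $\sigma_k=0$ for $|k|\le e$.

By Lagrange interpolation, $\sum_i z_i^k/p'(z_i)$ equals $0$ for $0\le k\le2e+1$, equals $1$ for $k=2e+2$, and equals $-1/p(0)$ for $k=-1$. Hence $\mathbb P(L_K)$ is parametrized by

$$y_i=\frac{z_i^e(s-z_i)}{p'(z_i)},\qquad\text{with}\quad\sigma_{e+1}=-1,\quad\sigma_{-e-1}=-\frac s{p(0)}.$$

So $\ell_i$ vanishes at $s=z_i$. Expanding $c_{ij}^2$ gives

$$q=\sum_{k=e+1}^{2e}(2e+1-k)\,\theta^k\sigma_k\sigma_{-k}=\theta^{e+1}\Big(\frac{e\,s}{p(0)}+O(\theta)\Big).$$

For $l\notin K$, the entries $c_{lj}$ make $\ell_l$ an arbitrary linear form without affecting the other data. Letting $\theta\to0$, the closure of the set of data contains $(z_1,\dots,z_n,[s])$ for all $z$. This closure is invariant under changes of basis, so it is the whole space. ∎

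In particular, if $|I|\ge4$ is even, then $q|_{L_I}\ne0$ for generic $C$. This condition depends only on $C_I$.

The next two lemmas concern a system on this plane. Let $\mu_i=1$ for $i\in K$ and $\mu_i=-1$ otherwise, and put

$$d=\sum_i\mu_i=2|K|-n,\qquad f=\prod_i\ell_i^{\mu_i},\qquad E=\begin{pmatrix}0&1\\-1&0\end{pmatrix}.$$

For a $2\times2$ matrix $B$, consider

$$By'=\bar\lambda\,\nabla\log f(x'),\qquad B^\top x'=\bar\lambda\,\nabla\log f(y'),\qquad\bar\lambda\ne0.\tag{6}$$

With $x'=(1,s)$, $y'=(1,t)$ and $\Lambda(s)=\sum_i\mu_i/(s-z_i)$, we have

$$R(s,t):=y'^\top\nabla\log f(x')=\sum_i\mu_i\frac{t-z_i}{s-z_i}=d+(t-s)\Lambda(s).$$

**Lemma 4.** *Let $z$ be generic, let $Q'$ be the symmetric matrix with $x'^\top Q'x'=s$, and take $B=\bar\delta E+\bar\varepsilon Q'$ and $\bar\lambda=1$. Then (6) defines a smooth, reduced, connected curve $\Gamma$ of points $(s,t,\bar\delta,\bar\varepsilon)$ with $s\ne t$ in $\mathbb C^*\setminus\{z_1,\dots,z_n\}$. The function $\bar\varepsilon$ has a zero on $\Gamma$ but is not identically zero.*

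**Proof.** Pairing (6) with the basis $x',y'$ gives the equivalent equations

$$x'^\top By'=d,\qquad\bar\varepsilon t=R(s,t),\qquad\bar\varepsilon s=R(t,s).$$

The first two determine $\bar\delta$ and $\bar\varepsilon$. The third then becomes $h(s)+h(t)=0$, where $h(s)=s\Lambda(s)-d/2$.

This equation defines a curve of bidegree $(n,n)$ in $\mathbb P^1\times\mathbb P^1$. It is smooth at the points $(z_i,z_j)$, where $h$ has simple poles. It is also smooth wherever $s,t\in\{0,\infty\}$, since $h$ is unramified there for generic $z$.

At any other point, the derivatives of $h(s)+h(t)$ with respect to the $z_i$ are

$$\mu_i\Big(\frac s{(s-z_i)^2}+\frac t{(t-z_i)^2}\Big),$$

and at most two of them vanish. By Sard's theorem the curve is smooth for generic $z$. A smooth curve of bidegree $(n,n)$ is irreducible, so $\Gamma$ is connected. Moreover, $\bar\varepsilon$ is unbounded near $(z_1,z_2)$, so it is not identically zero.

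A zero of $\bar\varepsilon$ is a solution of $R(s,t)=R(t,s)=0$. This condition is invariant under Möbius transformations of $(s,t,z)$. It therefore suffices to find a nondegenerate solution for one $z$, because it then persists on an open set of $z$.

With $b=1/s$, the condition reads

$$\sum_i\mu_i\frac{z_i-t}{1-bz_i}=\sum_i\mu_i\frac{1-bz_i}{z_i-t}=0.$$

It holds at $t=b=0$ if $\sum\mu_iz_i=\sum\mu_i/z_i=0$. The Jacobian there is $d^2-(\sum\mu_iz_i^2)(\sum\mu_iz_i^{-2})$.

Relabel so that $\mu_1=\dots=\mu_4=1$, and take $z_1=-z_2=\gamma$. The Jacobian takes the form $d^2-(2\gamma^2+\kappa)(2\gamma^{-2}+\kappa')$.

- If $n$ is odd, take $z_j=\mu_j\zeta^j$ for $j\ge3$, with $\zeta$ a primitive $(n-2)$th root of unity. The Jacobian is either nonconstant in $\gamma$ or equal to $d^2-4$, which is odd.
- If $n$ is even, take $z_j=(-1)^j\mu_j$ for $j\ge5$, and choose $z_3=-z_4$ so that $\kappa\ne0$. The Jacobian is then nonconstant in $\gamma$.

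In both cases some $\gamma$ makes it nonzero. ∎

**Lemma 5.** *Let $|K|\ge n-1$. For a nonempty Euclidean open set of pairs $(z,Q')$, with $Q'$ symmetric, there is a closed disc $\Delta$ such that $B=\tau E+Q'$ has the following properties.*

*(a) For $\tau\in\Delta$, the matrix $B$ is invertible and $z_i^\top Bz_j\ne0$ for all $i,j$.*

*(b) For $\tau\in\partial\Delta$, all solutions $([x'],[y'])$ of (6) are simple. The loop $\partial\Delta$ exchanges two of them and fixes the others.*

**Proof.** Since $d\ne0$, system (6) only requires that $By'$ and $B^\top x'$ be nonzero multiples of the two gradients. Indeed, both factors then equal $x'^\top By'/d$. The linear form $\nabla\log f(x')$ vanishes at the point $\chi(s)=s-d/\Lambda(s)$. The map $\chi$ has degree $n-1$, and its fixed points are the $z_i$.

We first choose $z$ so that one fiber of $\chi$, over a point different from the $z_i$, has one double point and otherwise simple points. The fiber over $\infty$ consists of the zeros of $\Lambda=f'/f$, where $f$ is viewed as a function of $s$. Take a polynomial $p$ of degree $n-1$ with one double root and otherwise simple roots.

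- If $|K|=n$, let $f$ be a generic primitive of $p$.
- If $|K|=n-1$, translate so that $p(0)\ne0=p'(0)$, and let $f$ be a generic primitive of $p(s)/s^2$.

Now change the coordinate so that this special fiber lies over $0$, and so that $\infty$ is a regular value different from the $z_i$. Let $s_0$ be the double point and $\chi^{-1}(\infty)=\{t_1,\dots,t_{n-1}\}$. For $x'^\top By'=s-\sigma-\nu t$, the system becomes

$$\chi(s)=\sigma+\nu t,\qquad \frac1{\chi(t)}=\frac\nu{s-\sigma}.$$

At $\sigma=\nu=0$, its solutions in $\mathbb P^1\times\mathbb P^1$ are $(0,\infty)$ and the points of $\chi^{-1}(0)\times\chi^{-1}(\infty)$. None has a coordinate among the $z_i$, and only the points $(s_0,t_j)$ are multiple.

Near $(s_0,t_j)$, the second equation gives $t=t_j+O(\nu)$. The first then has two roots, whose discriminant is a unit times $\sigma+\nu t_j+O(\nu^2)$. These $n-1$ discriminant curves have distinct tangents at the origin.

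Choose $j$ with $t_j\ne0$, and a small point $(\sigma,\nu)$ with $\nu\ne0$ on the $j$th curve and on no other. The corresponding $B$ satisfies the conditions in (a). Adding $\tau E$ to it replaces $(\sigma,\nu)$ by $(\sigma,\nu-\tau)/(1-\tau)$, which crosses that curve transversally. So a small disc satisfies (a) and (b). Both properties persist under small changes of $z$ and of the symmetric part $Q'$ of $B$. ∎

### Proof of Proposition 2

*Step 1: the Sinkhorn branch and the main component.* By Lemma 2, $P_\emptyset$ is simple for every $C$. It therefore extends to a single-valued holomorphic solution on a connected neighborhood $U$ of $\{\varepsilon=0\}$ in the space of pairs $(\varepsilon,C)$. For real parameters and small $\varepsilon$, this is the Sinkhorn scaling. Indeed, that scaling has $[x],[y]\to[\mathbf 1]$, and so it tends to $P_\emptyset$ in chart $\{n\}$.

Let $Z$ be the analytic space of all solutions over $U$. By Lemma 1(a) and (F3), its part with $\varepsilon=0$ and $\lambda\ne0$ is reduced, irreducible and of the expected dimension. The smooth locus $Z_0$ of this part is connected, and $Z$ is smooth along it. Hence exactly one irreducible component $Y$ of $Z$ meets $Z_0$. For generic $C$, the solutions at $(0,C)$ with $\lambda\ne0$ are finite in number and lie in $Z_0$.

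*Step 2: rescaling near $\pi_K=0$.* Let $|K|\ge5$ be odd, let $C_0$ be generic on $\{\pi_K=0\}$, and use chart $K\triangle\{1,2\}$. The upper left $2\times2$ block of $M$ is $\delta E+\varepsilon Q'$, where $Q'$ represents $q|_{L_K}$ at $(0,C_0)$. Since $\delta=\pm\pi_K/\pi_{K\triangle\{1,2\}}$ at $\varepsilon=0$, there are local coordinates $(\varepsilon,\delta,\vartheta)$ centered at $(0,C_0)$.

Write $x'=(x_1,x_2)$ and $y'=(y_1,y_2)$. In this chart, $\ell_i(y')=y_i$ and $\mu_i=m_i$ for $i=1,2$. For $l\ge3$, we have $\ell_l(y')=\omega_{l1}y_1+\omega_{l2}y_2$ and $\mu_l=-m_l$. Substitute

$$(\lambda,\delta,\varepsilon,x_l,y_l)=\rho\,(\bar\lambda,\bar\delta,\bar\varepsilon,\bar x_l,\bar y_l)\qquad(l\ge3)$$

and divide the equations by $\rho$. The rescaled system is holomorphic. At $\rho=0$, with $B=\bar\delta E+\bar\varepsilon Q'$, it reads

$$\bar x_l\,\ell_l(y')=m_l\bar\lambda,\qquad\bar y_l\,\ell_l(x')=-m_l\bar\lambda\qquad(l\ge3),\tag{7}$$

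$$x_i\Big((By')_i-\sum_{l\ge3}\omega_{li}\bar y_l\Big)=m_i\bar\lambda=y_i\Big((B^\top x')_i+\sum_{l\ge3}\omega_{li}\bar x_l\Big)\qquad(i=1,2).\tag{8}$$

Summing gives $x'^\top By'=d\bar\lambda$. When $\bar\lambda\ne0$, eliminating $\bar x_l$ and $\bar y_l$ gives exactly (6).

*Step 3: if $|I|\ge4$ is even and $C$ is generic, then $P_I$ lies on $Y$ only.* By Lemmas 2 and 3, $Z$ is smooth at $(0,C,P_I)$ for $C$ in a Zariski open, hence connected, set. So one component $Y_I$ passes through all these points.

Choose $K$ with $|K|\ge5$ that differs from $I$ in one element. Relabel so that $I=K\triangle\{2\}$, and apply Step 2. By Lemma 3, Lemma 4 applies at $C_0$ in a suitable basis, and $Q'_{11}\ne0$.

First normalize $\bar\lambda=1$. By Lemma 4, the rescaled solutions form a manifold near $\Gamma$, on which $(\rho,\vartheta)$ is a submersion. Let $W$ be a connected neighborhood of $\Gamma$ in this manifold. Then $W^*=W\setminus\{\rho=0\}$ is a connected smooth open subset of $Z$.

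The function $\bar\varepsilon$ has an isolated zero on $\Gamma$. Its zero set in $W$ is therefore a hypersurface not contained in the smooth hypersurface $\{\rho=0\}$. So $W^*$ contains a solution with $\varepsilon=0$ and $\lambda\ne0$. Being open, it meets $Z_0$, and hence $W^*\subset Y$.

Next normalize $\bar\delta=x_1=y_1=1$, and work near the point where all other variables vanish. Equations (7) determine $\bar x_l$ and $\bar y_l$. Equations (8) with $i=2$ determine $x_2$ and $y_2$, with linear parts $-m_2\bar\lambda$ and $m_2\bar\lambda$. The remaining equation determines $\bar\varepsilon$, because $Q'_{11}\ne0$. By the implicit function theorem, the rescaled solutions near this point form a polydisc with coordinates $(\bar\lambda,\rho,\vartheta)$.

The part $\rho\ne0$ of this polydisc is a connected smooth open subset of $Z$. Its points with $\bar\lambda=0$ are the solutions $P_I$, so it lies in $Y_I$. On the other hand, the points of the polydisc with $\rho=0$, $\vartheta=0$ and small $\bar\lambda\ne0$ lie on $\Gamma$ after renormalization. So the part $\rho\neq0$ also meets $W^*$. Therefore $Y_I=Y$.

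*Step 4: counting and double transitivity.* For generic $C$, the fiber of $Z$ over $(0,C)$ is finite, by Step 1 and Lemma 1(b). Nearby fibers therefore have $\binom{2n-2}{n-1}$ points, counted with multiplicity.

One of them is the Sinkhorn branch. By Lemma 2, since $n\ne4$, each of the $\binom n2$ pairs $I$ gives a simple solution that keeps $\lambda=0$. By Steps 1 and 3, the other $N-1$ points lie in the smooth locus of $Z$ and on $Y$. Since $\lambda\not\equiv0$ on $Y$, they are simple complex scalings for generic parameters.

Thus a generic $A$ has $N$ complex scalings. Because $Y$ is irreducible, loops in $U$ permute $N-1$ of them transitively, and these loops fix the Sinkhorn branch. So either $G_n$ is doubly transitive, or it fixes the Sinkhorn branch, in which case $S$ is a rational function of $A$.

To exclude the second case, take $a_{12}=1/a_{21}=\gamma\ge1$ and all other entries equal to 1. By symmetry and uniqueness, we may write $x=(\alpha,\beta,1,\dots,1)$ and $y=(\beta,\alpha,1,\dots,1)$. System (1) becomes

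$$\lambda=\alpha+\beta+n-2,\qquad(\gamma-1)\alpha^2=\lambda(1-\alpha),\qquad\beta(\beta/\gamma+\alpha+n-2)=\lambda.$$

Hence $\alpha\le1\le\beta\le2$, and $\alpha$ has exact order $\gamma^{-1/2}$ as $\gamma\to\infty$. The same order is shared by

$$s_{11}=\frac{\alpha\beta}\lambda,\qquad s_{13}=\frac\alpha\lambda,\qquad\frac{w_3^2}{w_1^2}=\frac\alpha\beta,\qquad1-(s_{12}-s_{21})=s_{11}+(n-2)s_{13}+\frac{\beta^2}{\gamma\lambda}.\tag{9}$$

A rational function that is analytic on $\mathcal A$ restricts to a rational function of $\gamma$. So none of the functions in (9) lies in $\mathbb F$, and $G_n$ is doubly transitive.

*Step 5: a transposition.* Take $|K|\in\{n-1,n\}$ odd, so that $d\ne0$. By Lemma 3, we can choose the generic point $C_0$ of Step 2 so that its data are as in Lemma 5. Put $\vartheta=0$ and $\delta=\tau\varepsilon$, with $\tau\in\Delta$. For small fixed $\varepsilon\ne0$, we follow all solutions along $\tau\in\partial\Delta$.

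As $\varepsilon\to0$, they approach the solutions at $(0,C_0)$. By Lemma 1(b), these limits are of three kinds.

(i) *The limit has $\lambda\ne0$.* It is simple by Lemma 1(c), so the loop fixes the nearby solution.

(ii) *The limit is $P_I$ with $|I\triangle K|>1$.* Lemma 2 applies. If $2|I|\ne n$, the limit is simple, and the loop again fixes the nearby solution.

If $2|I|=n$, then $|I|\ge4$ and $K\not\subseteq I$. By (F1), the submatrix $(C_0)_I$ is generic, so $Q_{11}\ne0$ in (5). On our family, (5) has the form

$$\psi(\lambda)+\varepsilon\,v(\lambda,\varepsilon,\tau)=0,\qquad v(0,0,\tau)=Q_{11}\neq0.$$

Here $\psi\not\equiv0$ by Lemma 1(c). If $k$ is the order of $\psi$ at $0$, there are $k$ nearby solutions. They are distinct for small $\varepsilon\ne0$ and holomorphic in $\varepsilon^{1/k}$ and $\tau\in\Delta$. The loop fixes each of them.

(iii) *The limit is supported on $\{1,2\}$.* This includes the points $P_I$ with $|I\triangle K|=1$. Take $x'$ and $y'$ of norm one. We claim that $\lambda$, $x_l$ and $y_l$ are $O(\varepsilon)$ for $l\ge3$.

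Otherwise, let $\rho$ be their largest modulus and pass to a limit. This gives a solution of (7) and (8) with $B=0$ and $(\bar\lambda,\bar x,\bar y)\ne0$. From $x'^\top By'=d\bar\lambda$ we get $\bar\lambda=0$. If $\bar y_l\ne0$, then $[x']=z_l$ by (7). So this $l$ is unique and $x_1\ne0$, and (8) gives $\omega_{l1}\bar y_l=0$, which is false. Thus $\bar y=0$, and likewise $\bar x=0$. This contradiction proves the claim.

We may therefore take $\rho=\varepsilon$. Every limit then solves (7) and (8) with $B=\tau E+Q'$. Suppose that $\bar\lambda=0$. If $[x']$ is not among the $z_i$, then $\bar y=0$ and $By'=0$, which is impossible since $B$ is invertible. The same holds for $y'$. So $z_i^\top Bz_j=d\bar\lambda=0$ for some $i,j$, contrary to Lemma 5(a).

Hence $\bar\lambda\ne0$, and the limits solve (6). Along $\partial\Delta$ the solutions of (6) are simple, so each deforms to exactly one solution for small $\varepsilon$. By Lemma 5(b), the loop exchanges two of these solutions, both with $\lambda\neq0$, and fixes the rest.

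All solutions are simple along the loop, so we may perturb it into the generic locus without changing the permutation. Thus $G_n$ contains a transposition. Being doubly transitive, it contains all transpositions, and $G_n=\mathfrak S_N$. Finally, $S$ and $([x],[y])$ determine each other rationally over $\mathbb F$, so $[\mathbb F(S):\mathbb F]=N$. ∎

### Proofs of Propositions 3 and 4

**Proof of Proposition 3.** (1) A point stabilizer is a maximal subgroup of $\mathfrak S_N$. By Theorem 1, every element of $\mathbb F(S)\setminus\mathbb F$ therefore generates $\mathbb F(S)$. The claim follows from (9) and relabeling.

(2) Consider a tower as in Definition 1 with $k<N$. Its fields are closed under differentiation. We show by induction that the Galois group over $\mathbb F_j$ of the minimal polynomial of $s_{11}$ contains the alternating group $\mathfrak A_N$.

A transcendental step does not change the group. Suppose that $\theta$ is algebraic of degree $e$.

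- In a step of the first kind, $\theta-(\operatorname{Tr}\theta)/e$ is constant, so $\theta\in\mathbb F_j$.
- In a step of the second kind, $\theta^e/\operatorname{Norm}\theta$ is constant, so the extension is cyclic.
- In a step of the third kind, the normal closure has degree at most $(N-1)!<|\mathfrak A_N|$.

Since $\mathfrak A_N$ is simple and nonabelian, it survives each step. Hence $[\mathbb F_r(S):\mathbb F_r]=N$. By part (1), neither $s_{ij}$ nor $w_i/w_j$ lies in $\mathbb F_r$.

Now suppose that $I_H\in\mathbb F_r$, and extend the tower to contain all $\log a_{ij}$. For any partial derivative $\partial$, the rows and columns of $\partial S$ sum to zero. Therefore

$$n\log n\;\partial I_H=\sum_{i<j}\log a_{ij}\;\partial(s_{ij}-s_{ji}).$$

Expand each $\partial(s_{ij}-s_{ji})$ over $\mathbb F$ in the basis $1,s_{11},\dots,s_{11}^{N-1}$, which remains independent over $\mathbb F_r$. The left side lies in $\mathbb F_r$, and the logarithms are linearly independent over $\mathbb F$. So all partial derivatives of $s_{12}-s_{21}$ lie in $\mathbb F$. The trace argument then gives $s_{12}-s_{21}\in\mathbb F$, contradicting (9).

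(3) System (1) is defined over $\mathbb Q$, so the minimal polynomial of $(w_1/w_2)^2$ has coefficients in $\mathbb Q(a_{ij}:i<j)$. Its Galois group over this field contains its group over $\mathbb F$, and so equals $\mathfrak S_N$. Theorem 2 gives the claim. ∎

**Proof of Proposition 4.** Let $n=4$ and $\varphi(s)=\kappa s\log s$ plus an affine function. Then $w^\varphi$ is proportional to the $\kappa$th power of the Sinkhorn vector of $(a_{ij}^{1/\kappa})$. By Brunelli and Lorenzini (2026), it is proportional to $g$.

Conversely, let $n\ge4$ and suppose that $w^\varphi\propto g$ always holds. Put $F=(\varphi')^{-1}$ and $v=\varphi'(\sigma/n)$. Take $A=(e^{\varepsilon c_{ij}})$, where $C$ is real and skew-symmetric with zero row sums. Then $g=\mathbf 1$, so the optimal plan has the form

$$s_{ij}=F(v+\varepsilon c_{ij}+\gamma_i+\gamma_j).$$

By the implicit function theorem, $\gamma$ is a $C^3$ function of $\varepsilon$ with $\gamma(0)=0$.

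Let $\rho_j=\sum_lc_{jl}^2$, and evaluate all derivatives of $F$ at $v$. Expanding the row sums shows that $\gamma=O(\varepsilon^2)$ and that, up to a term independent of $j$,

$$\gamma_j=-\frac{\varepsilon^2F''\rho_j}{2nF'}+o(\varepsilon^2).$$

Equating the first row sum with the first column sum at order $\varepsilon^3$ then gives

$$nF'F'''\sum_jc_{1j}^3=3F''^2\sum_jc_{1j}\rho_j.$$

For $2\le k\le n-2$, take $c_{12}=k$ and $c_{2j}=c_{j1}=1$ for $3\le j\le k+2$, with zeros for the remaining pairs. The identity becomes

$$n(k+1)F'F'''=3(k+2)F''^2.$$

Since $\sigma$ is arbitrary, this holds on the whole domain of $F$.

If $n\ge5$, the cases $k=2$ and $k=3$ force $F''=0$. Then $\varphi'$ is affine, which contradicts $\varphi'(0+)=-\infty$. If $n=4$, we get $F'F'''=F''^2$. Hence $F'=aF+b$ for some constants $a,b$, that is, $\varphi''(s)=1/(as+b)$. The condition $\varphi'(0+)=-\infty$ forces $b=0$, as required. ∎

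## References

Barth, W., Nieto, I., 1994. Abelian surfaces of type (1,3) and quartic surfaces with 16 skew lines. *Journal of Algebraic Geometry* 3, 173–222.

Bozóki, S., Lewis, R.H., 2005. Solving the least squares method problem in the AHP for 3×3 and 4×4 matrices. *Central European Journal of Operations Research* 13, 255–270.

Brunelli, M., Lorenzini, S., 2026. Pairwise comparisons meet optimal transport theory. arXiv:2609.19841.

Clarke, O., Hoşten, S., Kushnerchuk, N., Oldekop, J., 2023. Matroid stratification of ML degrees of independence models. arXiv:2312.10010.

Colbrook, M.J., Stepaniants, G., 2026. Numerical linear algebra, explained: twenty problem resolutions. arXiv:2611.40370, Section 11.

Crawford, G., Williams, C., 1985. A note on the analysis of subjective judgment matrices. *Journal of Mathematical Psychology* 29, 387–405.

Ekhad, S.B., Zeilberger, D., 2019. Answers to some questions about explicit Sinkhorn limits posed by Mel Nathanson. arXiv:1902.10783.

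Fang, M.C., 2025. Closed form of a generalized Sinkhorn limit. arXiv preprint.

Harris, J., 1979. Galois groups of enumerative problems. *Duke Mathematical Journal* 46, 685–724.

Khovanskii, A., 2014. *Topological Galois Theory*. Springer.

Nathanson, M.B., 2019. Matrix scaling and explicit doubly stochastic limits. arXiv:1905.09426.

Rowland, E., Wu, J., 2024. The entries of the Sinkhorn limit of an $m\times n$ matrix. arXiv:2409.02789.

Saaty, T.L., 1977. A scaling method for priorities in hierarchical structures. *Journal of Mathematical Psychology* 15, 234–281.

Serre, J.-P., 1992. *Topics in Galois Theory*. Jones and Bartlett.

Sinkhorn, R., 1964. A relationship between arbitrary positive matrices and doubly stochastic matrices. *Annals of Mathematical Statistics* 35, 876–879.

Sturmfels, B., Telen, S., Vialard, F.-X., von Renesse, M., 2022. Toric geometry of entropic regularization. arXiv:2202.01571.

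Tsatsomeros, M.J., 2000. Principal pivot transforms: properties and applications. *Linear Algebra and its Applications* 307, 151–165.
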